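\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,mathptmx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\score}{\mathit{score}}
\newcommand{\lev}{\mathit{level}}
\newcommand{\grade}{\mathit{grade}}
\newcommand{\capa}{\mathit{cap}}
\newcommand{\eps}{\varepsilon}

\newcommand{\EP}[3]{
\begin{center}\small
\begin{tabularx}{0.92\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\
\midrule
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\
\bottomrule
\end{tabularx}
\end{center}}

\title{Short Proofs for Manipulation, Bribery, and Campaign Management
  in Bucklin and Fallback Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  How hard it is to tamper with an election depends on both the voting
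  system and the kind of attack.  For Bucklin and fallback voting,
  Faliszewski, Reisch, Rothe, and Schend classified thirty-six
  manipulation, bribery, and campaign management problems as being in P
  or NP-complete.  We give a short, self-contained proof of the whole
  classification, in the unique-winner and the nonunique-winner model
  at once.  The algorithms come from one numerical description of the
  winners, and the hardness results from four small constructions.  For
  extension bribery we assume that prices are nondecreasing in the
  length of the extension, starting from zero.  The original proof uses
  this tacitly, and we show that it cannot be dropped unless
  $\p=\np$.
\end{abstract}

\section{Introduction}

Computational social choice asks, among other things, whether an agent
who wants to change the result of an election can efficiently find out
how.  In \emph{manipulation} (see Bartholdi et al.~\cite{BTT89} and
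Conitzer et al.~\cite{CSL07}), a given coalition chooses its ballots
strategically.  In \emph{bribery} (see Faliszewski et
al.~\cite{FHH09}), the agent must also select, and pay for, the voters
whose ballots change.  In \emph{campaign management} (see Elkind et
al.~\cite{EFS09}, Schlotter et al.~\cite{SFE11}, and Baumeister et
al.~\cite{BFLR12}), the price depends on the change requested.

Faliszewski, Reisch, Rothe, and Schend~\cite{FRRS13} determined the
complexity of these attacks for Bucklin voting and for the fallback
voting system of Brams and Sanver~\cite{BS09}.\footnote{Theorem numbers
  and comparisons refer to the version of July 2013, which works in the
  unique-winner model.  There is a later journal
  version~\cite{FRRS15}, whose text we have not compared with ours.  We
  claim no priority for the entries of the classification, in either
  winner model, or for the bounds on the numbers of candidates and
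  voters.}  Their main result is the following classification, all of
which we reprove.

\begin{theorem}\label{thm:main}
  For Bucklin and fallback voting, in both winner models, manipulation,
  bribery, swap bribery, and extension bribery (the last with
  nondecreasing prices that start from zero) have the complexities
  listed in Tables~\ref{tab:man}, \ref{tab:bri}, and~\ref{tab:cam}.
\end{theorem}

The proof in~\cite{FRRS13} uses four algorithms, seven reductions, two
further modifications of these reductions, and two hardness theorems
for other voting systems.  Ours uses no earlier result on voting.  It
is shorter for three reasons.
\begin{enumerate}
\item Both systems elect the candidates of highest \emph{grade}, a
  number that depends monotonically on a candidate's own positions and
  on no other positions.  This refines the familiar description of
  Bucklin voting by median ranks.  With the exception of constructive
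  Bucklin manipulation, every tractable problem then comes down to
  comparing two grades, and a single lemma solves all tractable cases
  of bribery and of extension bribery.
\item Constructive bribery is treated in~\cite{FRRS13} by two
  reductions from \textsc{Exact Cover by Three-Sets}, each of which has
  to adjust the score of every element separately.  We give one
  reduction from \textsc{Independent Set} for both systems.  A voter
  stands for a vertex and supports the edges \emph{not} incident with
  it, and no score needs individual adjustment.\footnote{This also
    closes a gap.  In the proof of \cite[Theorem~4.3]{FRRS13}, the
    voter with approval set $B_1$ approves of all elements unless some
    element lies in every set.  Bribing this voter lowers all their
    scores without any exact cover, a possibility that the argument
    does not consider.}
\item Wherever the constructive and the destructive problem are both
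  hard, we use one election in which a challenger can be made the only
  winner for yes-instances, and an incumbent remains the only winner
  for no-instances.  This settles both goals in both winner models.
\end{enumerate}

Several ingredients are borrowed.  The inequalities in
Theorem~\ref{thm:ccum} are those of \cite[Lemma~3.3]{FRRS13}, which
builds on Xia et al.~\cite{XZPCR09}.  We prove their sufficiency by the
matching argument that Davies et al.~\cite{DKNW11} used for Borda
voting.  The ballots in Theorem~\ref{thm:easy} and the sorting of
voters by type in Lemma~\ref{lem:duel} come from~\cite{FRRS13}; for
related algorithms, see Xia~\cite{Xia12} and Kaczmarczyk and
Faliszewski~\cite{KF18}.  Our reductions from \textsc{Partition} are
trimmed versions of those in~\cite{FRRS13} and follow the patterns for
veto manipulation~\cite{CSL07} and plurality bribery~\cite{FHH09}.  The
first vote in Theorem~\ref{thm:swap} is a variation on the single-vote
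biclique construction of Elkind et al.~\cite{EFS09}, and reductions
from clique problems to swap bribery appear in the work of Dorn and
Schlotter~\cite{DS12}.

\section{Preliminaries}

\subsection{Bucklin and Fallback Elections}

An election $(C,V)$ has a set $C$ of $m$ candidates and a list $V$ of
$n$ votes.  Each vote has a nonnegative integer weight, which is $1$ in
unweighted elections.  We write $W$ for the total weight and
$M=\lfloor W/2\rfloor+1$ for the majority threshold.  A Bucklin vote
ranks all candidates.  A fallback vote ranks a possibly empty set of
\emph{approved} candidates, and we give the others position~$\infty$.
A set that appears in a ranking stands for its members in some fixed
order.

For $0\le i\le m$, let $\score^i(c)$ be the total weight of the votes
in which $c$ has position at most~$i$.  We say that $c$ \emph{has a
  majority on level~$i$} if $\score^i(c)\ge M$.  Both systems find the
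first level $i$ on which somebody has a majority and elect the
candidates with the largest $\score^i$.  If there is no such level, the
candidates with the largest approval score, $\score^m$, are elected.

Let $\lev(c)$ be the first level on which $c$ has a majority, or $m$ if
there is none, and put
\[
  \grade(c)=\score^{\lev(c)}(c)-(W+1)\cdot\lev(c).
\]
Scores lie between $0$ and $W$, so grades compare candidates first by
their level and then by their score on that level.  Hence \emph{the
  winners are exactly the candidates of highest grade}.

Set $\eps=1$ in the unique-winner model and $\eps=0$ in the
nonunique-winner model.  A designated candidate $p$ \emph{succeeds} if
$\grade(p)\ge\grade(c)+\eps$ for every \emph{rival} $c\ne p$.  Thus $p$
\emph{fails} if and only if $\grade(c)\ge\grade(p)+1-\eps$ for some
rival~$c$.  We assume $m\ge2$, as all our problems are trivial
otherwise.

\begin{lemma}\label{lem:grade}
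  \begin{enumerate}
  \item If ballots are changed so that no position of $c$ gets worse,
    then $\grade(c)$ does not decrease.  If no position of $c$ gets
    better, then $\grade(c)$ does not increase.
  \item Let $x,y\in C$ and $\delta\in\{0,1\}$.  If
    $\grade(y)\ge\grade(x)+\delta$, then $i=\lev(y)$ satisfies
    \begin{equation}\label{eq:duel}
      \begin{gathered}
        \score^i(y)\ge M\ \text{ or }\ i=m,\\
        \score^{i-1}(x)<M,\qquad \score^i(y)\ge\score^i(x)+\delta.
      \end{gathered}
    \end{equation}
    Conversely, if some $i\in\{1,\dots,m\}$ satisfies these three
    conditions, then $\grade(y)\ge\grade(x)+\delta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  1.\ If no position of $c$ gets worse, no score of $c$ decreases.  So
  either $\lev(c)$ drops, or it stays and the score on that level is at
  least what it was.  The second claim follows by undoing the change.

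  2.\ The first two conditions say that $\lev(y)\le i\le\lev(x)$.  If
  $\lev(y)>\lev(x)$, both the grade inequality and~\eqref{eq:duel} are
  false.  If $\lev(y)=\lev(x)$, then $i$ has to be this level, and the
  third condition is the grade inequality.  If $\lev(y)<\lev(x)$, the
  grade inequality is true, and $i=\lev(y)$ satisfies~\eqref{eq:duel}
  because $\score^i(y)\ge M>\score^i(x)$.
\end{proof}

We refer to the first part as \emph{monotonicity}.  By $[y,x]$ we denote
a ballot that gives $y$ the best and $x$ the worst possible position.
In Bucklin voting it ranks $y$ first and $x$ last, and in fallback
voting it approves of $y$ only.

\subsection{Basics from Complexity and Graph Theory}

Weights and prices are written in binary, and running times count
arithmetic operations.  We use three NP-complete problems~\cite{GJ79}.
\textsc{Independent Set} and \textsc{Clique} ask whether a graph
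$G=(U,E)$ has $k$ pairwise nonadjacent, respectively pairwise adjacent,
vertices, where we may assume $k\ge2$.  \textsc{Partition} asks whether
positive integers $a_1,\dots,a_r$ with sum $2K$ have a subsequence with
sum~$K$.  After doubling all numbers, $K$ and the $a_i$ are even, so
\begin{equation}\label{eq:gap}
  \text{in a no-instance, every subsequence sum $u$ satisfies }
  |u-K|\ge2.
\end{equation}
We also use K\H{o}nig's theorem~\cite{Kon16}: the edges of a
$k$-regular bipartite multigraph can be partitioned into $k$ perfect
matchings.

All problems below are in $\np$, since one can guess the final ballots
and compute their cost and the winners.\footnote{In swap bribery, every
  pair whose order is reversed has to be swapped at least once, and
  bubble sort swaps just these pairs, once each.  So the cheapest way
  to reach a given ballot is easy to compute~\cite{EFS09}.}  Our
NP-completeness proofs therefore deal with hardness only.  All
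constructions take polynomial time.

\section{Manipulation in Bucklin and Fallback Voting}

\subsection{Definitions and Overview of Results}

\EP{Constructive Coalitional Weighted Manipulation (CCWM)}
{A weighted election $(C,V)$, the weights of $k$ additional voters (the
  manipulators), and a candidate $p\in C$.}
{Are there ballots for the manipulators with which $p$ succeeds?}

In the destructive problem, DCWM, the goal is that $p$ fails.  The
restrictions to unit weights are CCUM and DCUM.  Table~\ref{tab:man}
lists the results.  Each algorithm covers a single manipulator as the
case $k=1$.

\begin{table}[ht]
\caption{Complexity of manipulation}\label{tab:man}
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
 & \multicolumn{2}{c}{Bucklin voting} & \multicolumn{2}{c}{fallback voting}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
CCUM & P & Thm.~\ref{thm:ccum} & P & Thm.~\ref{thm:easy}\\
CCWM & NP-complete & Thm.~\ref{thm:ccwm} & P & Thm.~\ref{thm:easy}\\
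DCUM, DCWM & P & Thm.~\ref{thm:easy} & P & Thm.~\ref{thm:easy}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results for Unweighted Manipulation}

Only one unweighted problem needs an argument of its own.  We first
decide how often each rival occupies each position, and assemble the
ballots afterwards.

\begin{theorem}\label{thm:ccum}
  Bucklin-CCUM can be decided in time $\mathcal{O}(m^2+nm)$.
\end{theorem}

\begin{proof}
  Moving $p$ to the top of a ballot improves no rival's position, so by
  monotonicity we let all manipulators rank $p$ first.  This fixes
  $\ell=\lev(p)$ and $T=\score^\ell(p)$ in the final election, whose
  threshold is $M=\lfloor(n+k)/2\rfloor+1$.  Let $s^j(c)$ be the
  level-$j$ score that a rival $c$ gets from $V$ alone, and define
  \[
    \capa_j(c)=
    \begin{cases}
      \min\{k,\ T-\eps-s^\ell(c),\ M-1-s^{\ell-1}(c)\} & \text{if } 1\le j<\ell,\\
      \min\{k,\ T-\eps-s^\ell(c)\} & \text{if } j=\ell,\\
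      k & \text{if } \ell<j\le m.
    \end{cases}
  \]
  By Lemma~\ref{lem:grade}, $p$ succeeds exactly if every rival $c$
  ends up with $\score^{\ell-1}(c)\le M-1$ and
  $\score^\ell(c)\le T-\eps$.  Equivalently, for all $c\neq p$ and
  all~$j$, at most $\capa_j(c)$ manipulators rank $c$ among their top
  $j$ positions.  We claim that such ballots exist if and only if all
  caps are nonnegative and
  \[
    \sum_{c\ne p}\capa_j(c)\ge(j-1)k\qquad\text{for }2\le j\le m.
  \]
  This can be tested within the stated time.

  From left to right: Positions $2,\dots,j$ of the $k$ ballots hold
  $(j-1)k$ occurrences of rivals.

  From right to left: We build a bipartite multigraph between the
  positions $2,\dots,m$ and the rivals.  For $j=2,\dots,m$ in turn,
  draw $k$ edges from position $j$ to rivals, keeping the degree of
  each $c$ at most $\capa_j(c)$.  There is room for them, because the
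  caps are nondecreasing in $j$ and only $(j-2)k$ edges were drawn
  before.  In the end the $m-1$ rivals share $(m-1)k$ edges and none
  has more than~$k$, so the multigraph is $k$-regular.  By K\H{o}nig's
  theorem it splits into $k$ perfect matchings.  Each matching fills
  positions $2,\dots,m$ of one ballot, and these ballots respect the
  caps.
\end{proof}

\subsection{Results for Weighted Manipulation}

\begin{theorem}\label{thm:easy}
  Fallback-CCWM is in $\p$.  For both systems, DCWM can be decided in
  time $\mathcal{O}(m^2(n+k))$.
\end{theorem}

\begin{proof}
  In fallback voting, approving of $p$ alone gives $p$ the best and
  every rival the worst position.  By monotonicity, a constructive
  coalition need try nothing else.  Likewise, in either system,
  $\grade(c)-\grade(p)$ is largest when all manipulators cast $[c,p]$.
  A destructive coalition tries this for each rival~$c$, computing the
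  two grades in time $\mathcal{O}(m(n+k))$.
\end{proof}

\begin{theorem}\label{thm:ccwm}
  Bucklin-CCWM is $\np$-complete, even for three candidates.
\end{theorem}

\begin{proof}
  Given a \textsc{Partition} instance, let the manipulators have
  weights $a_1,\dots,a_r$.  Let $V$ consist of $b>p>c$ and $c>p>b$,
  each of weight~$K$, and $b>c>p$ of weight $2K-1$.  Then $M=3K$.  As
  before, all manipulators may be assumed to rank $p$ first, and then
  nobody has a majority on level~$1$.  If those who rank $b$ second
  have total weight~$u$, then
  \begin{gather*}
    \score^2(p)=4K,\\
    \score^2(b)=4K-1+(u-K),\qquad \score^2(c)=4K-1-(u-K).
  \end{gather*}
  So $p$ is the only winner if $u=K$, and is not a winner if
  $|u-K|\ge2$.  By~\eqref{eq:gap}, the reduction is correct.
\end{proof}

\section{Bribery in Bucklin and Fallback Voting}

\subsection{Definitions and Overview of Results}

\EP{Constructive Weighted Priced Bribery (CWB-\$)}
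{A weighted election $(C,V)$, a nonnegative integer price for each
  voter, a candidate $p\in C$, and a budget $k$.}
{Can the ballots of some voters of total price at most $k$ be replaced
  so that $p$ succeeds?}

We drop the ``\$'' if all prices are~$1$, write U for W if all weights
are~$1$, and write D for C if the goal is that $p$ fails.
Table~\ref{tab:bri} lists the results.

\begin{table}[ht]
\caption{Complexity of bribery}\label{tab:bri}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
 & Bucklin voting & fallback voting & reference\\
\midrule
CUB, CUB-\$, CWB, CWB-\$ & NP-complete & NP-complete & Thm.~\ref{thm:cub}\\
DUB, DUB-\$, DWB & P & P & Thm.~\ref{thm:db}\\
DWB-\$ & NP-complete & NP-complete & Thm.~\ref{thm:two}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results for Bribery}

In the next proof, a successful bribery has to leave two camps of equal
size and one arbiter, who prefers every edge of the graph to~$p$.  So
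$p$ can win only if the opposing camp is not united behind any edge.

\begin{theorem}\label{thm:cub}
  For both systems, CUB is $\np$-complete, and hence so are CUB-\$,
  CWB, and CWB-\$.
\end{theorem}

\begin{proof}
  Let $G=(U,E)$ and $k\ge2$ form an instance of \textsc{Independent
    Set}.  Adding a vertex adjacent to all others does not change the
  answer, so we may assume that $h=\|U\|-k$ is at least~$k$.  Let $E_u$
  be the set of edges incident with~$u$, and let $L=\|E\|+1$.  The
  candidates are $p$, the edges, and two disjoint sets $D$ and $D'$ of
  $L$ padding candidates each.  The budget is~$k$, and the votes, which
  all rank every candidate, are as follows.
  \begin{center}
  \begin{tabular}{@{}ll@{}}
    \toprule
    one \emph{vertex voter} for each $u\in U$ & $(E-E_u)>D>D'>E_u>p$\\
    $h-k$ \emph{supporters} & $p>D'>D>E$\\
    one \emph{arbiter} & $E>p>D>D'$\\
    \bottomrule
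  \end{tabular}
  \end{center}
  There are $2h+1$ voters, so $M=h+1$.  We claim that $G$ has an
  independent set of size $k$ if and only if the briber can make $p$
  succeed.

  From left to right: Turn the $k$ voters of an independent set into
  supporters.  This leaves $h$ vertex voters, $h$ supporters, and the
  arbiter.  Their top $L$ positions contain only candidates from
  $E\cup D$, from $\{p\}\cup D'$, and from $E\cup\{p\}$, respectively.
  So on level $L$, candidate $p$ has $h+1$ points and each padding
  candidate at most~$h$.  Every edge has an endpoint whose voter was
  not bribed and ranks it below all of~$D$, so it has at most
  $(h-1)+1=h$ points.  Only $p$ has a majority on level $L$, so $p$ is
  the only winner.

  From right to left: Suppose that $p$ is a winner after the bribery.
  If $h+1$ vertex voters were left unbribed, every candidate except $p$
  would have a majority on level $m-1$.  Hence the bribed voters are
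  exactly the vertex voters of some set $X\subseteq U$ of size~$k$.  On
  level $L-1$, candidate $p$ gets no point from the other $h$ vertex
  voters or from the arbiter, and thus has no majority.  An edge with
  both endpoints in $X$ would get a point on that level from each of
  these $h+1$ voters and would defeat~$p$.  So $X$ is independent.

  The first direction uses complete rankings only, and the second
  assumes nothing about the new ballots.  Thus the proof applies to
  both systems.
\end{proof}

The following lemma yields all remaining algorithms of this paper.

\begin{lemma}\label{lem:duel}
  Suppose we are given an election, candidates $x\ne y$, a number
  $\delta\in\{0,1\}$, and a budget.  Each voter has a price for
  switching to one given alternative ballot, in which the position of
  $y$ is no worse and that of $x$ is no better than in the voter's
  current ballot.  If all weights are equal or all prices are equal,
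  one can decide in polynomial time whether
  $\grade(y)\ge\grade(x)+\delta$ can be achieved within the budget.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:grade}, it is enough to decide for each level $i$
  whether~\eqref{eq:duel} can be achieved.  For fixed~$i$, this
  condition depends only on the vector
  \[
    \bigl(\score^i(y),\ -\score^{i-1}(x),\ -\score^i(x)\bigr),
  \]
  and it stays true when coordinates increase.  Switching a voter of
  weight $w$ adds $w\cdot t$ to the vector, for some \emph{type}
  $t\in\{0,1\}^3$ determined by the voter's two ballots.  List the
  voters of each type by increasing price if the weights are equal, and
  by decreasing weight otherwise.  Replacing the switched voters of a
  type by equally many voters from the front of its list neither raises
  the cost nor lowers a coordinate.  So it suffices to try the at most
  $(n+1)^8$ ways of choosing a prefix of each list.
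\end{proof}

\begin{theorem}\label{thm:db}
  For both systems, DUB, DUB-\$, and DWB are in $\p$.
\end{theorem}

\begin{proof}
  The briber needs $\grade(c)\ge\grade(p)+1-\eps$ for some rival~$c$.
  For fixed $c$, monotonicity allows us to give every bribed voter the
  ballot $[c,p]$.  Apply Lemma~\ref{lem:duel} with $y=c$, $x=p$, and
  $\delta=1-\eps$, for each $c$ in turn.
\end{proof}

When both weights and prices vary, two candidates suffice for hardness.

\begin{theorem}\label{thm:two}
  For both systems, CWB-\$ and DWB-\$ are $\np$-complete, even for two
  candidates.
\end{theorem}

\begin{proof}
  Given a \textsc{Partition} instance, create for each $i$ a vote $x>y$
  with weight and price~$a_i$.  Add one vote $y>x$ with weight $1$ and
  price $K+1$, and let the budget be~$K$.  Then $M=K+1$.  For a
  yes-instance, the briber can buy weight exactly $K$ and give $y$ a
  majority on level~$1$.  For a no-instance, the briber can only buy
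  weight less than~$K$, and $x$ keeps a majority on level~$1$.
  Designate $y$ in the constructive problem and $x$ in the destructive
  one.
\end{proof}

\section{Campaign Management}

\subsection{Definitions and Overview of Results}

In \emph{swap bribery}~\cite{EFS09}, each voter $v$ has a nonnegative
integer price $\pi_v(c,c')$ for exchanging $c$ and $c'$ when $c$ stands
immediately ahead of~$c'$.  Swaps are performed one after another.  In
fallback voting, only approved candidates can be swapped.

In \emph{extension bribery}~\cite{BFLR12}, which concerns fallback
voting only, each voter $v$ has a nonnegative integer price $\rho_v(j)$
for appending $j$ disapproved candidates, chosen and ordered by the
briber, to the end of the ranking.  We assume
$0=\rho_v(0)\le\rho_v(1)\le\cdots$.  This is implicit in
\cite[Observation~5.6]{FRRS13}; see also Remark~\ref{rem:mono}.

\EP{Constructive Weighted Swap (Extension) Bribery, CWSB (CWEB)}
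{A weighted election $(C,V)$, the voters' swap (extension) prices, a
  candidate $p\in C$, and a budget $k$.}
{Are there swaps (extensions) of total price at most $k$ after which
  $p$ succeeds?}

The letters D and U again mark the destructive and the unweighted
variants.  Table~\ref{tab:cam} lists the results.

\begin{table}[ht]
\caption{Complexity of swap bribery and extension bribery}\label{tab:cam}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
 & Bucklin voting & fallback voting & reference\\
\midrule
CUSB, DUSB, CWSB, DWSB & NP-complete & NP-complete & Thm.~\ref{thm:swap}\\
CWEB, DWEB & -- & NP-complete & Thm.~\ref{thm:web}\\
CUEB, DUEB & -- & P & Thm.~\ref{thm:ueb}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results for Swap Bribery}

The proof of Theorem~\ref{thm:two}, with its prices read as swap
prices, shows that the weighted problems are hard for two candidates.
With many candidates, no weights are needed.

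\begin{theorem}\label{thm:swap}
  For both systems, CUSB and DUSB are $\np$-complete, even for two
  voters, and hence so are CWSB and DWSB.
\end{theorem}

\begin{proof}
  Let $G=(U,E)$ and $k\ge2$ form an instance of \textsc{Clique}.  Let
  $A$ contain two \emph{copies} of each edge, and let $N=\|A\|+\|U\|$.
  A $k$-clique has $k+2\binom{k}{2}=k^2$ vertices and edge copies in
  total, so we may assume $N\ge k^2$.  Put $L=N+2-k^2$, and let $D$ be
  a set of $L-1$ padding candidates.  The candidate set is
  $A\cup U\cup D\cup\{d,p\}$, the budget is~$k$, and the two votes are
  the complete rankings
  \[
    d>A>U>p>D\qquad\text{and}\qquad p>D>d>A>U.
  \]
  We forbid, by pricing them at $k+1$, all swaps in the second vote,
  all swaps involving $d$ or a member of~$D$, and all swaps of an edge
  copy with one of its endpoints.  In the first vote, swapping $p$ with
  a vertex costs~$1$, and all remaining swaps are free.

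  Since $M=2$, the level of a candidate is the worse of its two
  positions.  After any affordable bribery, $\lev(d)=L+1$.  The
  candidates in $A\cup U$ have larger levels because of the second
  vote, and those in $D$ because of the first.  If $q$ members of
  $A\cup U$ end up behind $p$ in the first vote, then
  $\lev(p)=N+2-q=L+k^2-q$.

  Suppose that $G$ has a $k$-clique~$X$.  At no cost, move $X$ to the
  end of the block~$U$, and then move the copies of the edges inside
  $X$ to just ahead of~$X$.  Now $p$ can pass these $k^2$ candidates at
  cost~$k$.  Then $\lev(p)=L$, and $p$ is the only winner.

  Suppose that $G$ has no $k$-clique, and let $X$ be the set of
  vertices behind $p$ in the first vote after an affordable bribery.
  Then $\|X\|\le k$.  An edge copy stays ahead of its endpoints, so it
  can be behind $p$ only if both of them lie in~$X$.  If $\|X\|=k$,
  some pair in $X$ is not an edge, so $q\le k^2-2$.  If $\|X\|<k$, then
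  $q\le(k-1)^2\le k^2-2$.  Thus $\lev(p)\ge L+2$, and $d$ is the only
  winner.

  Designate $p$ in the constructive problem and $d$ in the destructive
  one.
\end{proof}

\subsection{Results for Extension Bribery}

\begin{theorem}\label{thm:web}
  Fallback-CWEB and fallback-DWEB are $\np$-complete.
\end{theorem}

\begin{proof}
  We adapt the proof of Theorem~\ref{thm:two}, keeping the candidates
  $x,y$ and the budget~$K$.  For each $i$, a voter with weight and
  extension price $a_i$ approves of $x$ only.  A voter of weight $K+1$
  approves of $y$ only, and a voter of weight $K$ approves of nobody;
  extending either of these two ballots costs $K+1$.  Since $M=2K+1$,
  nobody has a majority on level~$1$, and the approval scores decide.
  If ballots of total weight $u\le K$ are extended, $x$ has $2K$ points
  and $y$ has $K+1+u$.  For a yes-instance, $u=K$ makes $y$ the only
  winner.  For a no-instance, $u\le K-2$ by~\eqref{eq:gap}, and $x$
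  remains the only winner.  Designate $y$ or $x$ as before.
\end{proof}

\begin{theorem}\label{thm:ueb}
  With nondecreasing extension prices that start from zero,
  fallback-CUEB and fallback-DUEB are in $\p$.
\end{theorem}

\begin{proof}
  Fix a candidate~$y$.  Given any bribery, replace each extension that
  contains $y$ by $y$ alone, and cancel all other extensions.  The cost
  does not rise, the grade of $y$ does not fall, and no other grade
  rises.  So to help $y$ against any opponents, we need only one
  alternative ballot per voter~$v$: append $y$, at price $\rho_v(1)$,
  if $y$ is not yet approved, and change nothing otherwise.  Such
  switches leave all other candidates' grades as they are.

  For DUEB, apply Lemma~\ref{lem:duel} with $x=p$, $\delta=1-\eps$, and
  each rival as~$y$.  For CUEB, apply it with $y=p$, $\delta=\eps$, and
  a rival of highest grade as~$x$.
\end{proof}

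This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:mono}
  The assumption on extension prices is needed unless $\p=\np$: without
  it, fallback-CUEB is NP-hard in the unique-winner model.  Take an
  \textsc{Independent Set} instance with $N$ vertices, none of them
  isolated, and $2\le k\le N$.  The candidates are $p$ and the edges,
  and the budget is~$k$.  The voter of a vertex $u$ approves of $E-E_u$
  and charges $1$ for appending all $\|E_u\|+1$ remaining candidates.
  Add $N-k$ ballots approving of $p$ only and $k$ empty ballots.  All
  other nonempty extensions cost $k+1$.  No score can exceed $N<M$, so
  approval scores decide.  If the ballots of $X\subseteq U$ are
  extended, $p$ has $N-k+\|X\|$ points and an edge $e$ has
  $N-2+\|e\cap X\|$.  For $p$ to be the only winner, $X$ must be
  nonempty, and then some edge has at least $N-1$ points.  Hence $p$ is
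  the only winner exactly if $\|X\|=k$ and $X$ is independent.
\end{remark}

\end{document}
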